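# A Short Proof of Integrated Learning and Planning in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba (2016) showed that an agent can plan in an unknown, partially observed environment from the traces of an exploration policy, provided that some simple decision tree policy has simple resolution proofs of success. We give a short proof of this theorem whose only outside ingredient is McDiarmid's inequality. A single search routine finds both the proofs and the policy, and a single concentration bound handles all action sequences together. The argument also removes the number of actions from the sample complexity, and lowers the exponent of the running time from $4(s-1)$ to $2s$ for Strahler numbers $s>2$. We interpret "typical actions" as a bound on importance weights, as the original analysis does. We show that under the literal, averaged definition, no algorithm meets the guarantee for every exploration policy.

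**Keywords:** POMDPs, Decision Tree Policies, PAC-Semantics, Treelike Resolution, Importance Sampling

## 1. Introduction

Since McCarthy (1959), one aim of artificial intelligence has been to build agents that deduce what to do from what they know about the world. When that knowledge must come from experience, writing it down can be harder than using it (Khardon and Roth, 1997). Juba (2016) applied this insight to planning: his algorithm finds a good policy without ever constructing the rules that justify it. Our purpose is to give a simpler proof of his main result, Theorem 10 of that paper.

### 1.1 Formulation of the Problem

The agent receives a goal, a knowledge base, and traces of an exploration policy. It is promised that some decision tree policy of small Strahler number takes only well-explored actions. It is also promised that each branch of this policy provably reaches the goal, given unknown rules that are usually seen to hold. The agent must find an equally simple policy that usually reaches the goal.

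### 1.2 Techniques and Results

The original proof treats each candidate branch as a query to an implicit learning algorithm (Juba, 2013). That algorithm rests in turn on bounded-space proof search and on the closure of proofs under restriction. To limit the number of queries, the proof counts the typical action sequences, estimates their frequencies under an auxiliary policy that sometimes aborts, and compares four thresholds of typicality. It then invokes a size bound for decision trees and solves a recurrence for the running time.

We replace these steps with three observations.

1. **Reasoning concerns histories, not branches.** Whether the goal follows from what was observed can be decided before planning begins. A refutation is a decision tree without actions, so the planner's own search routine decides this. Starting the search at the observed literals makes a restriction lemma unnecessary.
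2. **Action sequences need not be counted.** A trace contributes to at most one action sequence of each length. Its vector of contributions therefore has small Euclidean norm, however many sequences there are.
3. **Poor exploration and a missed goal are the same kind of error.** Each appears as a loss of probability mass along a path. One test detects both, and the losses telescope over the tree.

## 2. Preliminaries

We recall the model of Juba (2016). Throughout, $n,T\ge1$, and arithmetic operations and array accesses have unit cost.

### 2.1 Factored POMDPs

The environment has a hidden state in $\{0,1\}^n$, initially drawn from a fixed distribution. Each action from a finite set $A$ causes a Markovian transition. Each state emits a random observation in $\{0,1,*\}^n$, which agrees with the state wherever it is not $*$.

A *history* of length $t\le T$ is a sequence $h=(o_0,a_1,o_1,\dots,a_t,o_t)$ of observations and actions. A *policy* uses the current history to choose, possibly at random, whether to stop or which action to take. It stops by time $T$. Its final history is its *trace*, and the trace together with the hidden states is its *run*.

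Let $P(h)$ be the probability of observing $o_0,\dots,o_t$ when the fixed actions $a_1,\dots,a_t$ are executed. For a set $H$ of histories, write $P(H)=\sum_{h\in H}P(h)$. Under any policy,

$$\Pr[\text{the trace begins with }h]=P(h)\prod_{i=1}^t\Pr[\text{the policy chooses }a_i\mid o_0,a_1,\dots,o_{i-1}].\tag{1}$$

Indeed, the policy's factors do not depend on the hidden states, so they come out of the sum over those states.

#### 2.1.1 Typical Actions

Fix an exploration policy $\Pi^*$, and let $\pi(h)$ be the product of its factors in (1). A *weighted trace* records these factors, so $\pi$ is known on each of its prefixes.

**Definition 1 (Typical)** *A history $h$ is* $\mu$-typical *if $\pi(h)\ge\mu$. A policy* takes $\mu$-typical actions *if its trace is $\mu$-typical with probability one.*

Definition 4 of Juba (2016) asks instead that $\Pi^*$ produce the action sequence with probability at least $\mu$. When $\Pi^*$ ignores its observations, as a random walk does, that probability equals $\pi(h)$. In general it is an average over observations. However, the original analysis uses typicality as a bound of $1/\mu$ on the importance weights (see Section 5 there), which is Definition 1. The distinction is necessary: Proposition 7 shows that the theorem is false under the averaged reading.

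### 2.2 PAC-Semantics and Reasoning

For each time $0,\dots,T$ there are $n$ state variables and $3n$ observation variables, one for each attribute and value in $\{0,1,*\}$. There is also a variable for each action at each step. A history $h$ determines a consistent set $\rho(h)$ of literals. It sets the observation variables up to its last time and the state variables that it reveals. It also sets all action variables, making true exactly those for the actions it contains.

A history $h$ *witnesses* a CNF if every clause has a literal in $\rho(h)$. In the language of PAC-Semantics (Valiant, 2000; Juba, 2016), a CNF witnessed with probability at least $q$ is *$q$-testable*.

The *knowledge base* is a CNF $\Phi$. As in the original, it includes clauses giving each observed attribute exactly one value, so $|\Phi|\ge nT$. A run with trace $h$ *respects* $\Phi$ if its states, together with $\rho(h)$, extend to a satisfying assignment of $\Phi$. The *goal* is a DNF $G$ over the state attributes, and $G^{(t)}$ is its copy at time $t$. A run *achieves* $G$ if its last state satisfies $G$.

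A *treelike resolution refutation* of a CNF is a binary tree of clauses. The leaves are clauses of the CNF, the root is the empty clause, and each internal clause $C\vee D$ has children $C\vee y$ and $D\vee\neg y$ for some variable $y$.

### 2.3 Decision Tree Policies

A *path* is a word of literals and actions, possibly followed by the symbol $\mathsf{stop}$. It is *consistent* if it contains no literal $\ell$ together with its negation $\bar\ell$. It *falsifies* a clause if it contains the negation of every literal of that clause.

We identify each node of a *decision tree* with the path leading to it. The leaves are the nodes ending in $\mathsf{stop}$. Any other node $b$ is either a *test*, with children $b\ell$ and $b\bar\ell$, or has one child, $b\alpha$ for some $\alpha\in A$ or $b\,\mathsf{stop}$.

The tree is a *$T$-horizon decision tree policy* if each path has at most $T$ actions, and each test made after $t$ actions concerns an observation variable of time $t$. For a leaf $v$, let $B_v$ be the conjunction of its literals and the variables for its actions. Thus $B_v$ says that the branch $v$ is taken.

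**Definition 2 (Strahler number)** *A leaf has Strahler number 1. Any other node has the largest Strahler number among its children, plus one if two children attain it. A tree is* Strahler-$s$ *if its root has number at most $s$.*

In particular, a test has number at most $s$ exactly when one child has number at most $s-1$ and the other has number at most $s$.

## 3. Learning and Planning

**Theorem 3 (Finding decision tree policies)** *There is an algorithm that takes $T$, $s$, $\Phi$, $G$, $A$, parameters $\mu\in(0,1]$ and $\gamma,\delta,\epsilon\in(0,1)$, and*

$$m=O\!\left(\frac{nT+\log(1/\delta)}{\mu^2\gamma^2}\right)$$

*independent weighted traces of an arbitrary policy $\Pi^*$, and runs in time $O\big(m(|\Phi|+|G|)(nT)^{\min\{2s,\,4(s-1)\}}\big)$.*

*Assume that some Strahler-$s$ $T$-horizon decision tree policy $\Pi$ has, for each leaf $v$, a CNF $\psi_v$ such that*

- *(i) $\Phi\wedge\psi_v\wedge B_v\wedge\neg G^{(t)}$ has a Strahler-$s$ treelike refutation, where $t$ is the number of actions in $v$; and*
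- *(ii) with probability at least $1-\epsilon+\gamma$, the trace of $\Pi$ is $\mu$-typical and witnesses $\psi_v$.*

*Then with probability at least $1-\delta$, the algorithm returns a Strahler-$s$ $T$-horizon decision tree policy for which*

$$\Pr[\text{the run respects }\Phi\text{ but does not achieve }G]=O\big((nT)^{s-1}(\epsilon+\gamma)\big).$$

*All implied constants are absolute.*

If $\Pi$ takes $\mu$-typical actions, then (ii) says just that $\psi_v$ is $(1-\epsilon+\gamma)$-testable, and we obtain Theorem 10 of Juba (2016). We have made explicit two things that his statement leaves implicit, both of which appear in his Theorem 8. The guarantee is relative to the knowledge base, and the length of the goal counts toward the running time.

The proof uses one recursion, Algorithm 1, in two ways. Each use specifies which paths are *accepted*. It also specifies which actions and test variables are *legal* after each sequence of actions, allowing at most $T$ actions in all. Stopping is always legal.

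---

**Algorithm 1** $\mathrm{Search}(b,r)$

1. If $b$ is not accepted, return $\bot$.
2. If $b\,\mathsf{stop}$ is accepted, return the tree that stops.
3. If $r>1$, then for each legal literal $\ell$ whose variable does not occur in $b$:
   - Let $\tau=\mathrm{Search}(b\ell,r-1)$. If $\tau=\bot$, go on to the next literal.
   - Let $\tau'=\mathrm{Search}(b\bar\ell,r)$. Return $\bot$ if $\tau'=\bot$, and otherwise return "if $\ell$ then $\tau$ else $\tau'$."
4. For each legal action $\alpha$: let $\tau=\mathrm{Search}(b\alpha,r)$, and if $\tau\ne\bot$, return "$\alpha$, then $\tau$."
5. Return $\bot$.

---

The search starts at a consistent path $b_0$ consisting only of literals, and we regard the nodes of its output as extensions of $b_0$. A path *refines* a node $v$ of a decision tree if it is a legal, consistent extension of $b_0$, contains every literal of $v$, and equals $v$ once all literals are deleted from both.

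**Lemma 4 (Search)** *Suppose that $N\le 8nT$ legal variables do not occur in $b_0$. Then $\mathrm{Search}(b_0,s)$ has the following properties.*

1. *It returns a tree if there is a legal Strahler-$s$ tree for which every refinement of every node is accepted.*
2. *Any tree it returns is Strahler-$s$, has only accepted nodes, and has $O((nT)^{s-1})$ leaves.*
3. *For each action sequence $a$, it makes $O((nT)^{2s-1})$ calls on paths whose actions form a prefix of $a$.*

**Proof** For part 1, we show that a call $\mathrm{Search}(b,r)$ succeeds whenever $b$ refines a node $v$ of the given tree whose number is at most $r$. Calls have depth at most $D=N+T$, so we may use downward induction on the length of $b$.

Take $v$ as deep as possible. Line 1 does not reject $b$. If line 3 ever finds $\tau\neq\bot$, then the call succeeds, because $b\bar\ell$ still refines $v$. There are three cases.

- If $v$ has the child $v\,\mathsf{stop}$, then line 2 succeeds.
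- If $v$ is a test, its variable does not occur in $b$, since otherwise $b$ would refine a child of $v$. Some child $v\ell$ has number at most $r-1$, and $b\ell$ refines it. So line 3, if reached, finds some $\tau\ne\bot$.
- If $v$ has the child $v\alpha$, then $b\alpha$ refines it. So line 4, if reached, succeeds.

Since $b_0$ refines the root, part 1 follows.

The first two claims of part 2 hold by construction. A leaf is determined by the positions, among its at most $N$ tests, at which the budget $r$ dropped. Hence there are at most $\sum_{i<s}\binom Ni$ leaves.

For part 3, consider only the calls being counted. Each makes at most one such call with the same budget: either the one in line 3, after which it returns, or the one for the next action of $a$. A call is therefore determined by its depth, the levels at which the budget dropped, and the literals chosen at those levels. This gives at most $(D+1)\sum_{i<s}\binom Di(2N)^i$ calls.

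Both stated bounds now follow from $\binom ki\le k^i/i!$ and the inequality $\sum_{i<s}(cx)^i/i!\le e^cx^{s-1}$ for $x\ge1$. ∎

Our first use of the search is for reasoning. Given a history $h$ of length $t$, make every variable legal and no action legal. Reject a path exactly when it ends in $\mathsf{stop}$ and falsifies no clause of $\Phi\wedge\neg G^{(t)}$. We call $h$ *certified* if $\mathrm{Search}(\rho(h),s)$ returns a tree. Lemma 4 applies, since $\rho(h)$ leaves at most $4n(T+1)$ variables unset.

**Lemma 5 (Certificates)** *Let $h$ be a history of length $t$.*

1. *If $h$ is certified, then every run with trace $h$ that respects $\Phi$ achieves $G$.*
2. *If $h$ witnesses a CNF $\chi$, and $\Phi\wedge\chi\wedge\neg G^{(t)}$ has a Strahler-$s$ treelike refutation, then $h$ is certified.*

**Proof** For part 1, every assignment extending $\rho(h)$ reaches a leaf of the returned tree, and so falsifies $\Phi\wedge\neg G^{(t)}$.

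For part 2, read the refutation from its root as a decision tree. At a cut on $y$, test $y$, and move to $C\vee y$ if $y$ is false and to $D\vee\neg y$ if it is true. Stop at the leaves. By induction, each path falsifies the clause it reaches, so a refinement of a leaf falsifies a clause of $\Phi\wedge\chi\wedge\neg G^{(t)}$. The refinement is consistent and contains $\rho(h)$, so this clause does not belong to $\chi$. Thus every refinement is accepted, and Lemma 4(1) applies. ∎

From now on, the legal paths are those allowed in a $T$-horizon decision tree policy. For such a path $b$, say that $h$ *matches* $b$ if it has exactly the action sequence of $b$ and $\rho(h)$ contains the literals of $b$. Let $H(b)$ consist of the histories that match $b$, are $\mu$-typical, and are certified if $b$ ends in $\mathsf{stop}$. The *mass* of $b$ is

$$p(b)=P(H(b)).$$

To estimate it, let an example trace contribute $1/\pi(h)$ if it begins with some $h\in H(b)$, and $0$ otherwise. This contribution lies in $[0,1/\mu]$, and its mean is $p(b)$ by (1). Let $\hat p(b)$ be the average of the $m$ contributions.

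**Lemma 6 (Estimates)** *Let $K=2(T+1)3^{3n(T+1)}$ and $m=\lceil 32(\mu\gamma)^{-2}\ln(K/\delta)\rceil$. With probability at least $1-\delta$, every legal consistent path $b$ satisfies $|\hat p(b)-p(b)|\le\gamma/2$.*

**Proof** We use the inequality of McDiarmid (1989): if $Z$ is a function of $m$ independent variables, and changing any one of them changes $Z$ by at most $c$, then $\Pr[Z\ge\mathbb EZ+u]\le\exp(-2u^2/(mc^2))$ for all $u>0$.

Fix the number $t$ of actions in $b$, its set of literals, and whether it ends in $\mathsf{stop}$. There are at most $K$ choices, and after this $H(b)$ depends only on the action sequence. List the contributions of the $j$th trace to all such sequences as a vector $X_j\in\mathbb R^{A^t}$. At most one coordinate is nonzero, so $\|X_j\|_2\le1/\mu$. Each of the errors in question is at most

$$Z=\Big\|\frac1m\sum_j(X_j-\mathbb EX_j)\Big\|_2 .$$

Independence gives $\mathbb EZ\le\sqrt{\mathbb EZ^2}\le1/(\mu\sqrt m)\le\gamma/4$. Changing one trace changes $Z$ by at most $2/(\mu m)$. Hence $\Pr[Z>\gamma/2]\le\exp(-m\mu^2\gamma^2/32)\le\delta/K$, and a union bound completes the proof. ∎

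**Proof (of Theorem 3)** Let $b^\circ$ be the prefix of $b$ ending at its last literal, or the empty path if $b$ has no literal. The *loss* of $b$ is $p(b^\circ)-p(b)$. The algorithm runs Search from the empty path with budget $s$, and

$$\text{accepts } b\quad\text{exactly when}\quad\hat p(b^\circ)-\hat p(b)\le\epsilon .$$

Assume the event of Lemma 6. Then every accepted path has loss at most $\epsilon+\gamma$, and every path of loss at most $\epsilon-\gamma$ is accepted.

**Soundness.** Suppose a tree with $L$ leaves is returned. As $b$ ranges over its $L$ leaves and $L-1$ tests, $b^\circ$ ranges once over the root and the children of the tests. The root has mass $1$, and $p(b\ell)+p(b\bar\ell)=p(b)$ at each test. The losses therefore telescope:

$$1-\sum_{b\text{ a leaf}}p(b)=\sum_{b\text{ a leaf or test}}\big(p(b^\circ)-p(b)\big)\le(2L-1)(\epsilon+\gamma).$$

By (1), the sum on the left is the probability that the trace of the returned policy is $\mu$-typical and certified. Lemma 5(1) and Lemma 4(2) now give the claimed guarantee.

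**Completeness.** By Lemma 4(1), it suffices to show that a refinement $b$ of a node $v$ of $\Pi$ has loss at most $\epsilon-\gamma$. Let $M$ be the set of all histories matching $b$. The continuations of a history $h\in H(b^\circ)$ by the remaining actions of $b$ all lie in $M$, and their $P$-values sum to $P(h)$. So $p(b^\circ)\le P(M)$, and the loss is at most $P(M\setminus H(b))$.

Every history in $M$ leads $\Pi$ to $v$. By (1), $P(M\setminus H(b))$ is thus the probability that the trace of $\Pi$ begins with some $h\in M\setminus H(b)$. This can happen in two ways.

- The history $h$ is not $\mu$-typical. Then neither is the trace, since $\pi$ cannot increase as a history grows.
- The node $v$ is a leaf and $h$ is not certified. Then $h$ is the entire trace. It witnesses $B_v$, so by (i) and Lemma 5(2) it does not witness $\psi_v$.

Applying (ii) to any leaf at or below $v$ bounds the probability by $\epsilon-\gamma$.

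**Time complexity.** First decide which of the at most $m(T+1)$ prefixes of the examples are certified. By Lemma 4(3), each prefix takes $O((nT)^{2s-1})$ calls, each of cost $O(|\Phi|+|G|)$.

In the policy search, give each call the list of examples whose actions begin with those of its path. In line 4 we may skip any action $\alpha$ that none of these examples takes next. Indeed, $\hat p(b\alpha)=0$ and line 2 did not return, so

$$\hat p(b^\circ)-\hat p(b\alpha)\ge\hat p(b^\circ)-\hat p(b\,\mathsf{stop})>\epsilon,$$

and $b\alpha$ would be rejected. Every call thus has a nonempty list. It spends $O(nT)$ time per listed example, as $\hat p(b^\circ)$ is computed either by this call or by an ancestor. By Lemma 4(3), each example is listed in $O((nT)^{2s-1})$ calls. The two phases together take time $O(m(|\Phi|+|G|)(nT)^{2s})$, which is the stated bound for $s\ge2$.

For $s=1$ no search is needed. The refutation in (i) is then a single empty clause. This clause is not in $B_v$, nor in $\psi_v$, which is witnessed with positive probability. So $\Phi$ is unsatisfiable or $G$ is identically true, and we may return the policy that stops at once. ∎

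### 3.1 An Illustration of the Algorithm

Suppose the goal is to hold a ball, each grasp succeeds independently with probability $0.9$, and success is visible and permanent. Let $\Pi^*$ choose uniformly between grasping and waiting. Take $\mu=1/4$ and $\epsilon=0.05$, and suppose the estimates are exact. The path "grasp, stop" has loss $0.1$ and is rejected. The path "grasp, grasp, stop" has loss $0.01$ and is accepted.

Now suppose that the room is dark half of the time, and that $\Pi^*$ never grasps in the dark. The path "grasp" already has loss $1/2$ and is rejected. The same subtraction that detected a missed goal now detects missing evidence.

### 3.2 Discussion

Missing evidence of this kind is the reason for Definition 1.

**Proposition 7** *Suppose that typicality in Theorem 3 required only that $\Pi^*$ produce each action sequence of $\Pi$ with probability at least $\mu$, averaged over observations. Then no algorithm would meet the guarantee, with any number of examples.*

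**Proof** Take $T=1$, $s=2$, $A=\{0,1,2\}$, and two fully observed attributes $y$ and $g$. Initially $y$ is a fair bit and $g=0$. The goal is $g$, and $\Phi$ contains only the clauses describing the encoding. In environment $i\in\{1,2\}$, action $a$ preserves $y$ and sets $g=1$ exactly when $y=0$ or $a=i$.

Let $\Pi^*$ choose uniformly from $\{1,2\}$ when $y=0$, and choose $0$ when $y=1$. Its weighted traces have the same distribution in both environments.

In environment $i$, consider the policy "take $i$, then stop." Its action sequence has probability $1/4$ under $\Pi^*$. Its trace always witnesses $\psi=g^{(1)}$, and one cut refutes $\psi\wedge\neg G^{(1)}$. So the modified hypotheses hold with $\mu=1/4$ and arbitrarily small $\epsilon=\gamma$.

On seeing $y=1$, however, a decision tree policy takes one fixed action or stops. It therefore fails with probability at least $1/2$ in one of the environments. The algorithm's output has the same distribution in both. So in one of them, with probability at least $1/2$, it returns either no policy or one that fails at least half the time. This violates the guarantee for $\delta<1/2$ and small $\epsilon$. ∎

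Theorem 3 does tolerate some atypical behavior. If the trace of $\Pi$ is atypical with probability $\eta$, and each $\psi_v$ is $(1-\epsilon+\gamma)$-testable, then (ii) holds with $\epsilon+\eta$ in place of $\epsilon$.

## 4. Relationship to Other Work

The problem and the theorem are due to Juba (2016), whose proof is the only earlier one we know. Algorithm 1 is the recursion of Ehrenfeucht and Haussler (1989), and our count of leaves is a form of their size bound. Juba (2016) extended the recursion to actions and bounded its cost by dividing the examples among those actions. We keep both ideas.

The correspondence between treelike refutations and decision trees is folklore; see Lovász et al. (1995). Proof search at bounded Strahler number was studied by Kullmann (1999), and Juba (2012, Appendix B) remarks that it is essentially the Ehrenfeucht–Haussler algorithm. Lemma 4 turns that remark into one statement covering both searches. Reasoning separately about each partial example, so that witnessed rules need never be found, is the idea of implicit learning (Juba, 2012, 2013). Lemma 5 proves the case we need directly. Ge and Juba (2026) use the same recursion for first-order reasoning rather than planning.

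Importance weighting of traces follows Precup et al. (2000). Bottou et al. (2013) set large weights to zero and use the missing weight to account for poorly explored outcomes. Sachdeva et al. (2020) similarly constrain a learned bandit policy by its total weight, and they analyze the deficient support that underlies Proposition 7. Our loss applies this idea between consecutive tests of a tree. Guarantees that need coverage only of the comparison policy are familiar from pessimistic policy learning (Jin et al., 2022). Finally, combining a Euclidean second moment with McDiarmid's inequality is a standard way to estimate a distribution without dependence on its support size (e.g., Waggoner, 2015). Our contribution is the arrangement of these ideas into a shorter proof, together with the improved bounds and the clarification of typicality.

## 5. Future Directions

The factor $(nT)^{s-1}$ in the failure probability enters at just one point, where each of the $2L-1$ terms of the telescoping sum receives its own allowance of $\epsilon+\gamma$. Juba (2016) asks whether choosing actions on-line could remove this factor, and we do not resolve that question. The proof suggests a related one: can an efficient search share a single allowance across the whole tree?
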